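# Deterministic Identification with a Diffusing Receiver and Finite-Lifetime Molecules: A Sharp Range for the Bound 1/4 and an Arcsine Law

Claude

*Autonomous unpublished manuscript*

## Abstract

In deterministic identification (DI), a receiver tests for one message instead of decoding. For a one-dimensional (1D) diffusion channel with Poisson reception and a fixed receiver, Zhao, Miszewski, Deppe and Pierobon bounded the DI capacity below by $1/4$ in the scale $n\log n$. We determine how much receiver motion this bound tolerates. Our receiver performs Brownian motion and does not know its position. Molecules are either removed after one slot or degrade at a positive rate, the latter giving infinite inter-symbol interference (ISI).

If the receiver is confined to $[-a_n,a_n]$ with $a_n\to\infty$, the bound $1/4$ holds exactly when $a_n=o(\sqrt n)$. We compute the capacity in that range, where it can equal $1/4$. Outside that range it is zero. For a free receiver, the best rate at Type II error $\lambda_2$ tends to $\frac14\sin^2(\pi\lambda_2/2)$ as the Type I error $\lambda_1$ tends to zero. For a free receiver without ISI, the optimal message length is $n^{\lambda_1+\lambda_2+o(1)}$ in the plane and is bounded in three or more dimensions.

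## 1 Introduction

Molecular communication (MC) connects devices that are small enough to be moved by thermal noise. Drug carriers, for example, diffuse in the same fluid as the molecules they release. Channel models with Brownian transceivers have therefore been developed in one and three dimensions [10, 11, 12].

Many such devices only need to recognize a trigger. This is the identification problem of Ahlswede and Dueck [1]. With deterministic encoding, the discrete-time Poisson channel (DTPC) supports $2^{Rn\log n}$ messages [3], and the same scale appears with ISI [4] and for many other memoryless channels [5]. Zhao, Miszewski, Deppe and Pierobon [2] derived the gain of a DTPC from 1D diffusion towards a fixed absorbing receiver and showed that $R=1/4$ is achievable. They left ISI, converses and explicit codes open for their model. Colomer, Deppe, Boche and Winter have since proved that the Gaussian and Poisson DI capacities equal $1/2$ [7, 8], building on galaxy codes [6]. This settles the constant for a fixed receiver without ISI.

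When the receiver moves, the gain becomes random. The closest results we know are those of Vorobyev, Deppe and Boche [9] for Gaussian fading. They give lower bounds $1/4$ and upper bounds $1/2$ for gains that are i.i.d. or constant over the codeword. A diffusing receiver fits neither case. On the line, it is within reach of the sender for only about $\sqrt n$ of the $n$ slots. These slots are clustered, and neither terminal is told where they lie.

In this paper, we find the exact range of receiver motion over which the bound of [2] remains true, and we show that $1/4$ is the optimal constant on that range. For a free receiver, an arcsine law takes the place of the bound. Both results hold for the reception model of [2] with a fixed diffusion time per slot, and for a particle model with degradation and full ISI. The 1D codebooks are explicit. We also treat free receivers in higher dimensions without ISI.

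Our codes use the layered tests and the sequence of scales of [7, 8], together with Reed–Solomon outer codes as in [9]. The new ingredients are tests that work without knowledge of the trajectory, and a sharp bound on the probability that the receiver misses the places where two codewords differ.

*Outline*: Section 2 gives the model and the theorems. Section 3 proves the 1D results, and Section 4 treats higher dimensions. Section 5 evaluates the formulas, and Section 6 lists what remains open.

## 2 System Model and Main Result

Time is measured in slots. The sender is at the origin. At time $s\in[n]$ it releases a Poisson number of molecules with mean $x_s\in[0,A]$. The molecules have diffusion coefficient $D>0$. The receiver has diffusion coefficient $D_R>0$ and position
$$L(t)=\psi_a\big(L_R+\sqrt{2D_R}\,B(t)\big),$$
where $B$ is a standard Brownian motion and $\psi_a$ folds the line onto $[-a,a]$ by reflections. Thus $L$ is a reflected Brownian motion, and $\psi_a$ is 1-Lipschitz.

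We assume $a=a_n\to\infty$. This includes the *free* receiver, for which $a=\infty$ and $\psi_a$ is the identity. The walls restrain only the receiver, and the sender is no obstacle. Both terminals know all parameters, but neither observes $L$.

Given $L$, each molecule released at time $s$ is independently absorbed in slot $s+j$ with probability $h_{s,j}$. The outputs are then conditionally independent, with
$$Y_t\sim\mathrm{Pois}\Big(\sum_{s\le t}x_s\,h_{s,t-s}\Big),\qquad t\in[n].$$
We consider two choices of $h$.

* **Erfc model.** Here $h_{s,0}=\operatorname{erfc}\big(|L(s)|/\sqrt{4D}\big)$ and $h_{s,j}=0$ for $j\ge1$. This is the channel of [2] at the current distance. As in the simulations of [2], every slot has the same diffusion time.
* **Particle model.** Each molecule performs its own Brownian motion, degrades at rate $\kappa\ge0$, and is absorbed when it first meets the receiver. If $\tau_s$ is the time from release to meeting, then $h_{s,j}=\mathbb E\big[e^{-\kappa\tau_s}\mathbf 1\{j\le\tau_s<j+1\}\mid L\big]$.

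**Definition 1** (DI code). Fix $\lambda_1,\lambda_2>0$ with $\lambda_1+\lambda_2<1$. An $(n,N,\lambda_1,\lambda_2)$ DI code consists of codewords $\boldsymbol u_i\in[0,A]^n$ and sets $\mathcal D_i\subseteq\mathbb N_0^n$, $i\in[N]$, such that for all $i\ne j$,
$$P_{e,1}(i)=\Pr[Y^n\notin\mathcal D_i\mid\boldsymbol u_i]\le\lambda_1,\qquad P_{e,2}(i,j)=\Pr[Y^n\in\mathcal D_j\mid\boldsymbol u_i]\le\lambda_2 .$$
These probabilities include the randomness of $L$.

Let $N(n,\lambda_1,\lambda_2)$ be the largest size of such a code, and put
$$C_{\rm DI}(\lambda_1,\lambda_2)=\liminf_{n\to\infty}\frac{\log N(n,\lambda_1,\lambda_2)}{n\log n},\qquad C_{\rm DI}=\inf_{\lambda_1,\lambda_2}C_{\rm DI}(\lambda_1,\lambda_2).$$
The second quantity is the capacity studied in [2].

**Theorem 1.** *Consider the erfc model, or the particle model with $\kappa>0$, and let $a_n\to\infty$. If $a_n=o(\sqrt n)$, then for all $\lambda_1,\lambda_2$,*
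$$C_{\rm DI}=C_{\rm DI}(\lambda_1,\lambda_2)=\frac{1-\beta}{2}\ \ge\ \frac14,\qquad\text{where }\ \beta=\limsup_{n\to\infty}\frac{\log a_n}{\log n}.$$
*Otherwise $C_{\rm DI}=0$.*

For example, $a_n=\sqrt n/\log n$ gives capacity exactly $1/4$.

**Theorem 2.** *Consider the erfc model, or the particle model with $\kappa>0$, with a free receiver. Then*
$$\frac14\sin^2\frac{\pi\lambda_2}{2}\ \le\ C_{\rm DI}(\lambda_1,\lambda_2)\ \le\ \frac14\sin^2\frac{\pi(\lambda_1+\lambda_2)}{2}.$$
*In particular, $C_{\rm DI}(\lambda_1,\lambda_2)\to\frac14\sin^2(\pi\lambda_2/2)$ as $\lambda_1\to0$, and the supremum over all error levels is $1/4$.*

The upper bounds in Theorems 1 and 2 also hold for $\kappa=0$. They remain true if the receiver observes its trajectory and all absorption times.

**Theorem 3.** *Let $L$ be a free Brownian motion in $\mathbb R^d$ with coefficient $D_R$ and a fixed starting point. Given $L$, let the outputs be independent with $Y_t\sim\mathrm{Pois}(x_t\,g(L(t)))$, where $g:\mathbb R^d\to[0,1]$ has positive integral and decays at least exponentially. If $d=2$, then*
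$$\lim_{n\to\infty}\frac{\log\log N(n,\lambda_1,\lambda_2)}{\log n}=\lambda_1+\lambda_2,$$
*and on-off keying (OOK) attains this limit. If $d\ge3$, then $N(n,\lambda_1,\lambda_2)$ is bounded in $n$.*

## 3 Proof of Theorems 1 and 2

Throughout, $n$ is large. Constants $C,c>0$ may depend on the physical parameters and on fixed code parameters, but not on $n$, $a$ or the codewords. Write
$$\Lambda=\sqrt n+\frac na,\qquad G(\theta)=\frac2\pi\arcsin\sqrt\theta .$$
The number $\Lambda$ is the order of the time that the receiver spends near the sender. Let $\mathcal F_t$ be generated by the path of $L$ up to time $t$. In Sections 3.1 and 3.2, the particle model has $\kappa>0$.

### 3.1 Channel estimates

For $t\ge1$ and $y,\ell\in[-a,a]$, the transition density of $L$ satisfies
$$\Big|p_t(y,\ell)-\frac1{2a}\Big|\le\frac C{\sqrt t},\qquad|\partial_\ell p_t(y,\ell)|+|\partial_tp_t(y,\ell)|\le\frac Ct. \tag{1}$$
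For $a=\infty$ this follows from the Gaussian formula. For $a<\infty$, put $\omega_k=k\pi/(2a)$ and use
$$p_t(y,\ell)=\frac1{2a}+\frac1a\sum_{k\ge1}e^{-D_R\omega_k^2t}\cos\big(\omega_k(y+a)\big)\cos\big(\omega_k(\ell+a)\big).$$
For $r=0,1,2$ we have $\omega^re^{-D_R\omega^2t}\le Ct^{-r/2}e^{-D_R\omega^2t/2}$. Comparison with an integral gives $a^{-1}\sum_k\omega_k^re^{-D_R\omega_k^2t}\le Ct^{-(r+1)/2}$, which proves (1). In particular,
$$\sum_{s\le n}\mathbb E\,e^{-c|L(s)|}\le C\Lambda. \tag{2}$$

By the Markov property, $\mathbb E[h_{s,j}\mid\mathcal F_s]=g_j(L(s))$ for a function $g_j$ on $[-a,a]$. Define the position-averaged impulse response $H_j=\int_{-a}^a g_j(\ell)\,d\ell$.

**Lemma 1.** *We have $g_j(\ell)\le Ce^{-c(j+|\ell|)}$. The sequence $(H_j)_{j\ge0}$ has a convolution inverse $(\Gamma_j)_{j\ge0}$ with $\sum_j|\Gamma_j|\le C$.*

*Proof.* Both claims are immediate in the erfc model. In the particle model, a meeting within time $j+1$ requires the molecule or the receiver to move by $|\ell|/2$. Hence
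$$g_j(\ell)\le Ce^{-\kappa j-c\ell^2/(j+1)},$$
and the AM–GM inequality gives the first claim.

For $a=\infty$, the separation of molecule and receiver is a Brownian motion with coefficient $D'=D+D_R$. They meet by time $t$ with probability $\operatorname{erfc}(|\ell|/\sqrt{4D't})$, whose integral over $\ell$ is $4\sqrt{D't/\pi}$. Therefore
$$H_j=\int_j^{j+1}2\sqrt{\frac{D'}{\pi t}}\;e^{-\kappa t}\,dt,$$
so $H_j\le e^{-\kappa}H_{j-1}$. As in the Eneström–Kakeya theorem, consider
$$(1-e^{-\kappa}z)\sum_{j\ge0}H_jz^j=H_0-\sum_{j\ge1}(e^{-\kappa}H_{j-1}-H_j)z^j .$$
The coefficients in the last sum are nonnegative. Setting $z=1$ shows that they add up to less than $H_0$. A Neumann series now inverts the right side, and hence $H$, in the convolution algebra $\ell^1(\mathbb N_0)$.

For fixed $j$ and $\ell$, the probability of touching a wall within time $j+1$ vanishes as $a\to\infty$. By dominated convergence, $H$ tends to its free version in $\ell^1$. The invertible elements of a Banach algebra form an open set on which inversion is continuous, so the second claim follows. ∎

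Fix a block length $b$ and put $M=\lfloor n/b\rfloor$. Define
$$\mathcal B_r=\{(r-1)b+1,\dots,rb\},\qquad V_r=\mathbf 1\{|L(rb)|\le\tfrac12\},\qquad\langle\boldsymbol w,\boldsymbol x\rangle_r=\sum_{s\in\mathcal B_r}w_sx_s .$$
The receiver computes the equalized output $\tilde Y_t=\sum_{s\le t}\Gamma_{t-s}Y_s$. The next lemma shows that, for linear statistics, the channel acts as if it delivered the blocks with $V_r=1$ and deleted the others. For a free receiver, the error is of order $n^{1/4}$ up to a logarithm, as in Dobrushin's theorem on centered occupation times [13].

**Lemma 2.** *For every input $\boldsymbol x\in[0,A]^n$ and all weights $\boldsymbol w\in[-2,2]^{Mb}$,*
$$\mathbb E\Big(\sum_{t\le Mb}w_t\tilde Y_t-\sum_{r\le M}V_r\langle\boldsymbol w,\boldsymbol x\rangle_r\Big)^2\le C\Lambda\log n .$$

*Proof.* Put $v_t=\sum_{t'=t}^{Mb}w_{t'}\Gamma_{t'-t}$, which is zero for $t>Mb$. By Lemma 1,
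$$\sum_tw_t\tilde Y_t=\sum_tv_tY_t,\qquad|v_t|\le C,\qquad\sum_jv_{s+j}H_j=w_s\quad(s\le Mb).$$
We make three approximations in $L^2$.

*Counting noise.* Given $L$, the sum $\sum_tv_tY_t$ has mean $\sum_{s,j}x_sv_{s+j}h_{s,j}$ and variance at most $C\sum_{s,j}h_{s,j}$. The expectation of this variance is at most $C\Lambda$, by Lemma 1 and (2).

*Motion after release.* Let $\xi_{s,j}=h_{s,j}-g_j(L(s))$. This variable is $\mathcal F_{s+j+1}$-measurable and has mean zero given $\mathcal F_s$. Hence $\xi_{s,j}$ and $\xi_{s',j}$ are uncorrelated when $|s-s'|>j$. Also $\mathbb E\xi_{s,j}^2\le\mathbb Eh_{s,j}^2\le\mathbb Eg_j(L(s))$. It follows that
$$\mathbb E\Big(\sum_sx_sv_{s+j}\xi_{s,j}\Big)^2\le C(2j+1)e^{-cj}\Lambda .$$
Summing the square roots over $j$ shows that replacing every $h_{s,j}$ by $g_j(L(s))$ costs at most $C\sqrt\Lambda$ in $L^2$.

*Position at release.* The remaining difference is $\sum_rF_r$, where $F_r=\sum_{s\in\mathcal B_r}f_s(L(s))$ and
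$$f_s(\ell)=x_s\sum_jv_{s+j}g_j(\ell)-\mathbf 1\{s=rb\}\,\mathbf 1\{|\ell|\le\tfrac12\}\,\langle\boldsymbol w,\boldsymbol x\rangle_r .$$
We have $|f_s(\ell)|\le Ce^{-c|\ell|}$ and $\sum_{s\in\mathcal B_r}\int f_s=0$. For $r'>r$ and $y=L(rb)$,
$$\big|\mathbb E[F_{r'}\mid\mathcal F_{rb}]\big|\overset{(a)}=\Big|\sum_{s\in\mathcal B_{r'}}\int f_s(\ell)\big[p_{s-rb}(y,\ell)-p_{(r'-r)b}(y,0)\big]d\ell\Big|\overset{(b)}\le\frac C{r'-r}.$$
Here $(a)$ uses the vanishing sum of integrals, and $(b)$ holds because (1) bounds the bracket by $C(|\ell|+b)/(r'-r)$. Each $F_r$ is bounded and $\mathcal F_{rb}$-measurable, so (2) gives
$$\mathbb E\Big(\sum_rF_r\Big)^2\le C\log n\sum_r\mathbb E|F_r|\le C\Lambda\log n.\qquad∎$$

We next bound the probability that the receiver misses a given set of blocks. For a free receiver, the easiest set of a given size to miss is asymptotically the final interval. The proof conditions on the first visit, a standard method in potential theory.

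**Lemma 3.** *Fix $\theta\in(0,1)$ and $\varepsilon\in(0,1/16]$. Uniformly over all $\mathcal E\subseteq[M]$ with $|\mathcal E|\ge(1-\theta)M$,*
$$\Pr\Big[\sum_{r\in\mathcal E}V_r<n^{-\varepsilon}\Lambda\Big]\le\begin{cases}o(1)&\text{if }a=o(\sqrt n),\\ G(\theta)+o(1)&\text{if }a=\infty.\end{cases}$$

*Proof.* Put $Z=\sum_{r\in\mathcal E}V_r$, and first let $a=o(\sqrt n)$. By (1),
$$\mathbb EZ\ge\frac{|\mathcal E|}{2a}-C\sqrt n\ge c\Lambda,\qquad\operatorname{Cov}(V_r,V_{r'})\le\frac{C\,\mathbb EV_r}{\sqrt{r'-r}}\quad(r'>r).$$
Thus $\operatorname{Var}Z\le C\sqrt n\,\mathbb EZ=o((\mathbb EZ)^2)$, and Chebyshev's inequality applies.

Now let $a=\infty$. Put $J=\lceil(1-\theta)M\rceil$ and choose $e_1<\dots<e_J$ in $\mathcal E$. Then
$$i\le e_i\le M-J+i,\qquad e_j-e_i\ge j-i\quad(j>i). \tag{3}$$
Call $i$ *marked* if $V_{e_i}=1$ and an independent coin of bias $\nu=n^{-1/2+\varepsilon/2}$ shows heads. With $J_0=\lceil n^{1-\varepsilon/2}\rceil$, define
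$$X=\sum_{i\text{ marked}}(J+J_0-i)^{-1/2}.$$
Each summand is at most $J_0^{-1/2}=o(\nu)$. Let $\gamma=(4\pi D_Rb)^{-1/2}$.

Condition on $i$ being the first marked index, and put $Q=J+J_0-i$. By the Markov property and (3), each $j>i$ is marked with probability at most $\nu\gamma(j-i)^{-1/2}$. Hence
$$\mathbb E[X\mid i\text{ first}]\le o(\nu)+\nu\gamma\sum_{k=1}^{Q-1}\frac1{\sqrt{k(Q-k)}}\le\nu\gamma(\pi+o(1)).$$
The last step uses convexity to bound the sum by $\int_0^Q(x(Q-x))^{-1/2}dx=\pi$.

On the other hand, $\mathbb EV_{e_i}=(1+o(1))\gamma e_i^{-1/2}$ uniformly for $i\ge\sqrt M$. By (3) and $J_0=o(M)$,
$$\frac{\mathbb EX}{\nu\gamma}\ge\sum_{\sqrt M\le i\le J}\frac{1-o(1)}{\sqrt{(M-J+i)(J+J_0-i)}}\ge\int_\theta^1\frac{dx}{\sqrt{x(1-x)}}-o(1).$$
The integral equals $\pi(1-G(\theta))$. Dividing the two estimates gives $\Pr[X>0]\ge1-G(\theta)-o(1)$.

Finally, on any path with $Z<n^{1/2-\varepsilon}$, some index is marked with probability at most $\nu n^{1/2-\varepsilon}=o(1)$. So $\Pr[Z\ge n^{1/2-\varepsilon}]\ge1-G(\theta)-o(1)$. ∎

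### 3.2 Achievability

Let $a=o(\sqrt n)$ or $a=\infty$. Fix $\theta\in(0,1)$, $\varepsilon\in(0,1/16]$, a number of layers $K$, and an integer $m>2^{K+3}$. Put
$$b=m+K+1,\qquad\eta=n^{2\varepsilon}\Lambda^{-1/2}\le n^{-1/8},\qquad\delta_k=\eta^{1-2^{-k}}\quad(0\le k\le K).$$
Then $\delta_0=1$ and $\delta_k^2/\delta_{k-1}=\eta$. Let $q_k$ be the largest power of two not exceeding $\delta_{k-1}/(2\delta_k)$. Since $q_k\ge\frac14\eta^{-2^{-K}}$, we have $q_k^m\ge M$.

**Codebook.** Identify $\{0,\dots,q_k-1\}^m$ with the field of size $q_k^m$. For each layer $k\in[K]$, take a Reed–Solomon code over this field with length $M$ and dimension $\lfloor\theta M\rfloor$. Its minimum distance is at least $(1-\theta)M$. A message is a choice of one Reed–Solomon word per layer.

Fix a block, and let $\boldsymbol d_1,\dots,\boldsymbol d_K$ be the symbols of these words at its position. Define
$$\boldsymbol z_k=\sum_{l=k}^K2\delta_l\boldsymbol d_l,\qquad\chi_k=\frac{\|\boldsymbol z_k\|^2}{m\delta_{k-1}^2},$$
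with $\boldsymbol z_{K+1}=\boldsymbol 0$. Since $2\delta_k(q_k-1)+\delta_k\le\delta_{k-1}$, backward induction gives $\boldsymbol z_k\in[0,\delta_{k-1}]^m$. The block is sent as
$$A\cdot(\boldsymbol z_1,\chi_1,\dots,\chi_K,1)\in[0,A]^b .$$
Nothing is released after slot $Mb$. The number of codewords satisfies
$$\log N=\lfloor\theta M\rfloor\,m\sum_k\log q_k\ \ge\ \frac{\theta m}{b}(1-2^{-K})\,n\Big(\frac12\log\Lambda-2\varepsilon\log n\Big)-O(n). \tag{4}$$

**Decoder.** Suppose the receiver tests message $j$. In a given block, write $\boldsymbol z_k,\chi_k$ for the values belonging to $j$. For layer $k$, we use the following weights:

* $-2\boldsymbol z_k/(m\delta_{k-1})$ on the first $m$ slots;
* $\delta_{k-1}$ on slot $m+k$;
* $2\langle\boldsymbol z_k,\boldsymbol z_1\rangle/(m\delta_{k-1})-\delta_{k-1}\chi_k$ on the last slot.

All other weights are zero. Doing this in every block gives $\boldsymbol w^{j,k}\in[-2,2]^{Mb}$. With $T=n^{\varepsilon/2}\sqrt\Lambda$, the decoding region is
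$$\mathcal D_j=\Big\{y^n:\ \sum_tw^{j,k}_t\tilde y_t\le T\ \text{ for all }k\in[K]\Big\}.$$

Let message $i$ agree with $j$ in all layers before $k$, and mark its values in block $r$ with primes. Then $\boldsymbol z_1'-\boldsymbol z_1=\boldsymbol z_k'-\boldsymbol z_k$, so
$$\langle\boldsymbol w^{j,k},\boldsymbol u_i\rangle_r=A\Big[\delta_{k-1}(\chi_k'-\chi_k)-\frac{2\langle\boldsymbol z_k,\boldsymbol z_k'-\boldsymbol z_k\rangle}{m\delta_{k-1}}\Big]=\frac{A\|\boldsymbol z_k'-\boldsymbol z_k\|^2}{m\delta_{k-1}}. \tag{5}$$
This is nonnegative in every block, so the test does not need to know which blocks were received.

**Type I error.** For $i=j$, expression (5) vanishes for all $r$ and $k$. Lemma 2 and Markov's inequality give
$$P_{e,1}(j)\le\frac{KC\Lambda\log n}{T^2}=o(1).$$

**Type II error.** For $i\ne j$, let $k$ be the first layer in which the messages differ. Let $\mathcal E$ be the set of blocks with $\boldsymbol d_k'\ne\boldsymbol d_k$, so that $|\mathcal E|\ge(1-\theta)M$. In such a block, $\|\boldsymbol z_k'-\boldsymbol z_k\|\ge2\delta_k-\delta_k$, because $\boldsymbol z_{k+1},\boldsymbol z_{k+1}'\in[0,\delta_k]^m$. By (5),
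$$\sum_rV_r\langle\boldsymbol w^{j,k},\boldsymbol u_i\rangle_r\ge\frac{A\eta}m\sum_{r\in\mathcal E}V_r .$$
If $\sum_{r\in\mathcal E}V_r\ge n^{-\varepsilon}\Lambda$, the right side is at least $(A/m)n^\varepsilon\sqrt\Lambda\ge2T$. Lemma 2 therefore gives
$$P_{e,2}(i,j)\le\Pr\Big[\sum_{r\in\mathcal E}V_r<n^{-\varepsilon}\Lambda\Big]+\frac{C\Lambda\log n}{T^2}.$$

By Lemma 3, every $\theta<1$ is admissible when $a=o(\sqrt n)$. When $a=\infty$, every $\theta$ with $G(\theta)<\lambda_2$ is admissible, that is, every $\theta<\sin^2(\pi\lambda_2/2)$. The quantity $\liminf\log\Lambda/\log n$ equals $1-\beta$ in the first case and $1/2$ in the second. In the rate given by (4), let $m\to\infty$, then $K\to\infty$ and $\varepsilon\to0$, and take the supremum over admissible $\theta$. This proves both lower bounds.

### 3.3 Converse

We now also allow $\kappa=0$. As in the packing converses of [5, 9], the output laws of two distinct codewords must have total variation distance at least $1-\lambda_1-\lambda_2$.

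Two vectors of independent Poisson variables with means $\boldsymbol\mu,\boldsymbol\mu'$ have Bhattacharyya coefficient $F=\exp(-\frac12\|\sqrt{\boldsymbol\mu}-\sqrt{\boldsymbol\mu'}\|^2)$. Their total variation distance is thus at most
$$\sqrt{1-F^2}\le\|\sqrt{\boldsymbol\mu}-\sqrt{\boldsymbol\mu'}\|. \tag{6}$$

Fix $\theta\in(0,1]$ and $\varepsilon\in(0,1/4)$, and put $W=n^\varepsilon$. For $\theta<1$, let $\mathcal A$ be the event that $|L(t)|\ge W$ throughout $[\theta n,n+2W]$. For $\theta=1$, let $\mathcal A$ be the sure event.

**Lemma 4.** *Fix $\zeta>0$. For all large $n$ with $\Pr[\mathcal A]\ge\lambda_1+\lambda_2+\zeta$,*
$$\log N(n,\lambda_1,\lambda_2)\le\frac\theta2\,n\log\Lambda+3\varepsilon n\log n .$$

*Proof.* Choose integers $k_0\ge2/\varepsilon$ and $b\ge2k_0/\varepsilon$. Pad the codewords with zeros to fill $\lceil n/b\rceil$ blocks. Call block $r$ *early* if $(r-1)b<\theta n$. Call it *far* if $|L(t)|\ge W$ throughout $[(r-1)b,rb+W]$, and *near* otherwise. On $\mathcal A$, every near block is early.

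If block $r$ is near, then either $|L(rb)|\le2W$, or the receiver moves by $W$ within time $b+W$. The second event has probability at most $Ce^{-cW}$. By (1), the expected number of near blocks is at most $CW\Lambda$.

Give each codeword $\boldsymbol u$ a label consisting of:

* the numbers $\sqrt{u_s}$ in the early blocks, rounded down to multiples of $\Delta=W^{-1}\Lambda^{-1/2}$;
* the moments $\sum_{s\in\mathcal B_r}u_s(rb-s)^k$ for all $r$ and $0\le k<k_0$, rounded down to multiples of $n^{-2}$.

The logarithm of the number of labels is at most
$$\theta n\log\frac1\Delta+\frac{2k_0}b\,n\log n+O(n)\le\frac\theta2\,n\log\Lambda+3\varepsilon n\log n .$$
It remains to show that two messages cannot have the same label. Suppose their codewords $\boldsymbol u,\boldsymbol u'$ do. We condition on a path $L$ in $\mathcal A$ and couple the two experiments. Given $L$, molecules from different blocks behave independently.

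*Near blocks.* By (6), the release counts in all near blocks can be made equal except with probability $\Delta\sqrt{b\cdot\#\{\text{near blocks}\}}$. Averaged over $L$, this is at most $C\Delta\sqrt{W\Lambda}=o(1)$. Corresponding molecules are then given the same fate.

*Far blocks with finite lifetimes.* In the erfc model, a far block causes an absorption with probability at most $Ce^{-cW}$. The same holds in the particle model with $\kappa>0$, since a molecule must either reach $\pm W$ by time $rb+W$ or survive until then.

*Far blocks with $\kappa=0$.* Except with probability $Ce^{-cW}$, no molecule of the block meets the receiver by time $rb+W$. Without the receiver, their positions at that time form a Poisson process of intensity $\sum_{s\in\mathcal B_r}u_s\phi_{W+rb-s}$, where $\phi_t$ is the heat kernel. By scaling, $\|\partial_t^k\phi_t\|_1=C_kt^{-k}$.

A Taylor expansion about $t=W$, together with the matching moments, shows that the two intensities differ in $L^1$ by at most $C(n^{-2}+W^{-k_0})\le Cn^{-2}$. The two Poisson processes can therefore be made equal except with probability $Cn^{-2}$. From then on, corresponding molecules move together.

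There are at most $n$ far blocks, so the whole coupling fails with probability at most $1-\Pr[\mathcal A]+o(1)$. This is less than $1-\lambda_1-\lambda_2$, a contradiction. The coupling matches the trajectory and all absorption times, so the argument also covers a receiver that observes them. ∎

We apply Lemma 4 in three cases, letting $\varepsilon\to0$ each time.

1. Let $a_n=o(\sqrt n)$. Taking $\theta=1$ gives $C_{\rm DI}(\lambda_1,\lambda_2)\le(1-\beta)/2$.

2. Let $a=\infty$. Lévy's arcsine law states that $B$ has no zero in $[\theta,1]$ with probability $G(\theta)$ [14, Ch. 5]. Since $W=o(\sqrt n)$, Brownian scaling and path continuity give $\liminf\Pr[\mathcal A]\ge G(\theta)$. Hence $C_{\rm DI}(\lambda_1,\lambda_2)\le\theta/4$ whenever $G(\theta)>\lambda_1+\lambda_2$. This is the upper bound of Theorem 2.

3. Let $a_n\ge c_0\sqrt n$ along a subsequence, and fix $\theta\in(0,1)$. With positive probability, $|\sqrt{2D_R}B|<c_0$ on $[0,1]$ and $B$ has no zero in $[\theta,1]$. By the same scaling, $\Pr[\mathcal A]$ is bounded below along the subsequence by a positive constant independent of $\varepsilon$. There $\Lambda\le C\sqrt n$, so $C_{\rm DI}(\lambda_1,\lambda_2)\le\theta/4$ for small enough errors. As $\theta$ is arbitrary, $C_{\rm DI}=0$.

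Theorems 1 and 2 follow. ∎

## 4 Proof of Theorem 3

Let $Y_t^*$ be the output for the constant input $A$, and call slot $t$ a *hit* if $Y_t^*\ge1$. The output for any other input can be obtained by thinning $Y^*$.

For $d=2$, put $\gamma=(4\pi D_R)^{-1}\int(1-e^{-Ag})>0$. The Gaussian transition density gives
$$\Pr[s+t\text{ is a hit}\mid L\text{ and }Y^*\text{ up to time }s]\le\frac\gamma t. \tag{7}$$
The ratio of the two sides tends to $1$ as $t/(1+|L(s)|^2)\to\infty$. Part (ii) of the next lemma is a version of the classical law for late returns in the plane [15].

**Lemma 5.** *Let $d=2$, and fix $\theta\in(0,1)$, $\rho\in[0,1)$ and a block length $b$.*

*(i) Suppose $\mathcal E\subseteq(n^\theta,n]$ contains at most one slot per block, and $|\mathcal E\cap[1,t]|\ge(1-\rho)t/b-5n^\theta$ for all $t\le n$. Then $\mathcal E$ contains a hit with probability at least $(1-\rho)(1-\theta)-o(1)$, uniformly in $\mathcal E$.*

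*(ii) The probability of a hit in $(n^\theta,n]$ tends to $1-\theta$.*

*Proof.* (i) The expected number of hits in $\mathcal E$ is $(1+o(1))\gamma\sum_{t\in\mathcal E}1/t$, and
$$\sum_{t\in\mathcal E}\frac1t\ge\int_{n^\theta}^n\frac{|\mathcal E\cap[1,t]|}{t^2}\,dt\ge\frac{(1-\rho)(1-\theta)}b\ln n-5 .$$
Given the first hit in $\mathcal E$, the expected number is at most $(\gamma/b)\ln n+O(1)$, by (7). Dividing the two estimates proves (i).

(ii) The lower bound is (i) with $b=1$ and $\rho=0$. For the upper bound, let $X$ count the hits in $(n^\theta,2n]$. Then $\mathbb EX\le\gamma(1-\theta)\ln n+O(1)$.

By the decay of $g$, with probability $1-o(1)$ every hit $s\le n$ has $|L(s)|\le\ln^2n$. Given that the first hit in $(n^\theta,n]$ has this property, the expectation of $X$ is at least
$$(1-o(1))\sum_{\ln^5n\le t\le n}\frac\gamma t=(1-o(1))\gamma\ln n .$$
Dividing again proves (ii). ∎

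**Codebook for $d=2$.** Choose $0<\theta_1<\lambda_1<\theta$ and $b$ with $\theta-\theta_1+2/b<\lambda_2$. This allows $\theta$ to be arbitrarily close to $\lambda_1+\lambda_2$. Draw $N=\lceil2^{n^\theta}\rceil$ independent OOK codewords. Each is on in one uniformly chosen slot of each of the $M$ blocks, independently across blocks.

For two codewords, let $U_r$ count the agreements in the first $r$ blocks. Then $\mathbb E2^{U_r}=(1+1/b)^r\le2^{2r/b}$, so
$$\Pr[U_r>2r/b+3n^\theta]\le2^{-3n^\theta}.$$
By the union bound, some codebook satisfies $U_r\le2r/b+3n^\theta$ for all pairs and all $r$. Fix such a codebook.

The decoder accepts $j$ if no molecule is counted in an off slot of $\boldsymbol u_j$ and at least one molecule is counted after time $n^{\theta_1}$.

**Type I error.** Only the second condition can fail. Applying Lemma 5(i), with $\rho=0$, to the on slots after $n^{\theta_1}$ gives $P_{e,1}(j)\le\theta_1+o(1)<\lambda_1$.

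**Type II error.** Let $\mathcal E$ consist of the slots after $n^\theta$ in which $\boldsymbol u_i$ is on and $\boldsymbol u_j$ is off. It satisfies the hypothesis of Lemma 5(i) with $\rho=2/b$. A false acceptance requires a hit in $(n^{\theta_1},n]$ and no hit in its subset $\mathcal E$. Hence
$$P_{e,2}(i,j)\le(1-\theta_1)-\Big(1-\frac2b\Big)(1-\theta)+o(1)\le\theta-\theta_1+\frac2b+o(1)<\lambda_2 .$$

**Converse.** Suppose that a hit in $(m,n]$ has probability at most $1-\lambda_1-\lambda_2-2\zeta$, for some $\zeta>0$. Consider two codewords with $|\sqrt{u_s}-\sqrt{u_s'}|\le\zeta/\sqrt m$ for all $s\le m$.

By (6) and $g\le1$, given $L$ their first $m$ outputs can be made equal except with probability $\zeta$. Their later outputs, thinned from a common $Y^*$, all vanish unless there is a hit. The total variation distance is then less than $1-\lambda_1-\lambda_2$, which is impossible. Therefore
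$$N\le\big(1+\sqrt{Am}/\zeta\big)^m .$$

For $d=2$, Lemma 5(ii) permits $m=\lceil n^\theta\rceil$ for any $\theta\in(\lambda_1+\lambda_2,1)$, with $\zeta$ constant. For $d\ge3$, a hit after $m$ has probability at most $C\sum_{t>m}t^{-d/2}$, so $m$ and $\zeta$ can both be constant. ∎

## 5 Numerical Result

The table evaluates the formulas of Theorems 2 and 3 for a free receiver in the limit $\lambda_1\to0$. These are asymptotic values, not simulation results.

| Type II error $\lambda_2$ | 1D rate $\frac14\sin^2(\pi\lambda_2/2)$ | 2D message length $\log N$ |
|---|---|---|
| $0.01$ | $6.2\times10^{-5}$ | $n^{0.01+o(1)}$ |
| $0.1$ | $0.0061$ | $n^{0.1+o(1)}$ |
| $0.5$ | $0.125$ | $n^{0.5+o(1)}$ |
| $0.9$ | $0.244$ | $n^{0.9+o(1)}$ |

To see when mobility becomes relevant, take the values $D=4\times10^{-9}\,\mathrm{m^2/s}$ and $\hat t=66.6\,\mathrm{ms}$ from [2]. The reach of a molecule in one slot is $\sqrt{4D\hat t}\approx33\,\mu\mathrm m$. For a receiver with $D_R=10^{-12}\,\mathrm{m^2/s}$, the root mean square displacement equals this reach after $8000$ slots, or about nine minutes.

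## 6 Discussion and Conclusion

In the erfc model and in the particle model with degradation, the bound $1/4$ of [2] survives exactly as long as the growing range of the receiver is $o(\sqrt n)$. No larger constant holds throughout that range. Beyond it the capacity is zero, because the receiver may leave early and stay away until the codeword ends.

At a fixed error level, a free 1D receiver in these models still identifies messages of order $n\log n$ bits. By Lemma 1 and (2), it does so while absorbing only $O(\sqrt n)$ molecules on average.

Two questions remain open. First, for molecules that never degrade we have proved only the upper bounds. Old molecules then keep arriving when the receiver is far away, and Lemma 2 no longer applies. Second, the two bounds in Theorem 2 meet only as $\lambda_1\to0$, so the exact rate for a fixed $\lambda_1>0$ is not determined.
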